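# The Noisy Laplacian Past the Noise Threshold: Quadratic Bias and Recovery up to $r^{-3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Kokot, Murad and Meilă showed that under normal noise of amplitude $r$, the Laplacian eigenpairs of a manifold are preserved with error $O(r)$ below a threshold of order $r^{-2}$. We improve both the error and the range. For centered noise, the relative eigenvalue error is of the order of the noise variance per coordinate. This holds uniformly up to the threshold, with a constant independent of the ambient dimension. For smooth data, recovery also continues past the threshold. Outside a set of amplitudes whose measure vanishes to any prescribed order, every eigenspace up to $r^{-3+\delta}$ is either a manifold eigenspace or a noise eigenspace, and those of the first kind reproduce the manifold spectrum. The quadratic rate and the exponent 3 are optimal on every closed smooth submanifold.

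## 1. Introduction

Spectral embeddings such as Diffusion Maps (2) are designed for data on a manifold $\mathcal M$, but are applied to data near one. The population operator is then the Laplacian $\Delta$ of a measure on a tube of radius $r$. We ask how much of the spectral data of $\Delta_{\mathcal M}$ it retains.

Theorem 3.1 of (1) gives $|\lambda_k(\Delta)-\lambda_k(\Delta_{\mathcal M})|\le Cr\lambda_k(\Delta_{\mathcal M})$ below the first noise eigenvalue $\lambda_1^V/r^2$, together with an error $C_\lambda r$ for eigenprojections. Its authors expect the linear rate to be optimal and the eigenpairs above the threshold to be lost. They also conjecture consistency for log-concave noise of growing dimension. Related results on thin domains (3; 4; 5), reviewed in Section 4, also identify the true eigenpairs only below the first transverse excitation.

**Contributions** First, we prove an explicit comparison for noise that may be anisotropic and may vary along $\mathcal M$ (Theorem 3.1). In the centered models of (1), it replaces $r$ by the noise variance $\sigma^2$, which is at most $r^2/m$ for isotropic noise of dimension $m$. This yields the log-concave conjecture for centered isotropic noise.

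Second, we extend recovery from $r^{-2}$ to $r^{-3+\delta}$ for most $r$ (Theorem 3.3). The statement concerns exact eigenfunctions, although the manifold eigenvalues now lie among the noise eigenvalues.

Third, we prove that neither exponent can be improved (Theorem 3.4).

## 2. Notation and Geometric Background

Let $\mathcal M\subset\mathbb R^D$ be a closed connected $C^3$ submanifold of dimension $d$, codimension $m$ and reach $\tau$, and let $r\le\tau/2$. Points of the tube $T_r(\mathcal M)$ are written uniquely as $x+v$ with $v\in N_x\mathcal M$. We identify a function on $\mathcal M$ with its extension that is constant in $v$. The shape operator is defined by $\langle A_v\xi,\eta\rangle=\langle \mathrm{II}(\xi,\eta),v\rangle$, and $\|A_v\|\le|v|/\tau$.

**Laplacian operators** Let $\mu$ be the law of $X+V$, where $X$ has a continuous positive density $p$ on $\mathcal M$. Given $X=x$, the noise $V$ has a law $\nu_x$ on the ball of radius $r$ in $N_x\mathcal M$. The fiber average $Pu(x)=\int u(x+v)\,d\nu_x(v)$ is an orthogonal projection in $L^2(\mu)$.

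The operator $\Delta\ge0$ is defined by the form $\mathcal E(u)=\int|\nabla u|^2d\mu$ on $C^\infty(\mathbb R^D)$. We assume this form is closable, as it is when $\mu$ has a continuous positive density on an open set of full measure. The min–max values of $\Delta$ are $\lambda_k(\Delta)$, $k\ge0$.

The $p$-weighted Laplacian $\Delta_{\mathcal M}$ has eigenpairs $(\lambda_k,\phi_k)$, with $0=\lambda_0<\lambda_1\le\cdots$, and counting function $N(\ell)$. In $L^2(\mu)$, let $Q_k$ project orthogonally onto the first $k+1$ eigenfunctions of $\Delta$, and $Q_k^{\mathcal M}$ onto $\operatorname{span}(\phi_0,\dots,\phi_k)$.

### 2.1. Horizontal and Vertical Gradients

If $v(t)$ is parallel along $x(t)$ for the normal connection, then $\frac{d}{dt}(x+v)=(I-A_v)\dot x$. Differentiation along such curves defines $\nabla^Hu\in T_x\mathcal M$, and differentiation in $v$ defines $\nabla^Vu$. The tangential part of $\nabla u$ is therefore $(I-A_v)^{-1}\nabla^Hu$, and

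$$|\nabla u|^2=|(I-A_v)^{-1}\nabla^Hu|^2+|\nabla^Vu|^2.\tag{2.1}$$

The Sasaki metric used in (1) is obtained by dropping $A_v$. We keep this term and average it.

### 2.2. Noise Models

Three numbers describe the noise.

- The *threshold* $\Lambda$ is the largest constant with $\Lambda\operatorname{Var}_{\nu_x}(g)\le\int|\nabla g|^2d\nu_x$ for all $x$ and smooth $g$.
- The *distortion* is $\varepsilon=\sup_x\big(2\|\int A_v\,d\nu_x\|+8\|\int A_v^2\,d\nu_x\|\big)$.
- The *drift* $\beta$ is the least constant such that, for every geodesic from $x$ to $y$ of length $t$, the parallel transport of $\nu_x$ is within $2$-Wasserstein distance $\beta t$ of $\nu_y$.

We assume $\Lambda>0$ and $\beta<\infty$.

To describe the two models of (1), let $q$ be a probability density on the unit normal balls that is invariant under parallel transport. We take $q$ centered, with spectral gap $\lambda_1^V>0$. Put $\Lambda_0=\lambda_1^V/r^2$, and let $\sigma^2\le r^2$ be the largest eigenvalue of the covariance of $rZ$, for $Z\sim q$.

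In the **factorized model**, $\nu_x$ is the law of $rZ$. In the **uniform model**, $\mu$ is normalized Lebesgue measure on the tube, while $\Delta_{\mathcal M}$, $\Lambda_0$ and $\sigma^2=r^2/(m+2)$ refer to constant $p$ and $q$.

## 3. Spectral Analysis of the Noisy Laplacian

### 3.1. The Spectrum Below the Noise Threshold

**Theorem 3.1** (Explicit spectral comparison). *Let $k\ge1$, $t=\min(\lambda_k/\Lambda,1)$ and $\beta_k=\beta^2+\min\{\beta,\beta^2/(1-t)\}$, the minimum being $\beta$ when $t=1$. Then*

$$\frac{\min(\lambda_k,\Lambda)}{(1+\varepsilon)(1+\beta_k)}\le\lambda_k(\Delta)\le(1+\varepsilon)\lambda_k .$$

*If $s:=(1+\varepsilon)\lambda_k/\Lambda<1$ and $\lambda_k<\lambda_{k+1}$, then, with $\rho^2=2\varepsilon+\beta^2$,*

$$\|Q_k-Q_k^{\mathcal M}\|\le\frac{1+\varepsilon}{1-s}\left(\rho\sqrt{\frac{\lambda_k}{\Lambda}}+\rho^2\frac{\sqrt{\lambda_k\lambda_{k+1}}}{\lambda_{k+1}-\lambda_k}\right).$$

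**Corollary 3.2** (Dimension-free quadratic bias). *In both models,*

$$|\lambda_k(\Delta)-\lambda_k|\le C\sigma^2\lambda_k\qquad\text{whenever }\lambda_k\le\Lambda_0 .$$

*If $\lambda_k\le\Lambda_0/2$ and $\lambda_k<\lambda_{k+1}$, then*

$$\|Q_k-Q_k^{\mathcal M}\|\le C\left(\sigma\sqrt{\lambda_k/\Lambda_0}+\frac{\sigma^2\lambda_{k+1}}{\lambda_{k+1}-\lambda_k}\right).$$

*The constant depends only on $d$, $\tau$ and, in the uniform model, $\|\nabla \mathrm{II}\|_\infty$.*

For a simple eigenvalue, the bounds at $k$ and $k-1$ together control the individual eigenfunction.

Since $\varepsilon\le6r/\tau$ always, Theorem 3.1 also gives the linear rate of (1) for uncentered $q$. It covers noise of varying shape as well. Suppose $V=rB_xZ$, with $Z$ uniform in the unit ball and $B$ a $C^1$ field of invertible contractions. Then $\varepsilon=O(r^2)$ and $\beta\le r\|\nabla B\|_\infty$, so the relative error is $O(r^2)$ for $\lambda_k\le\Lambda/2$.

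Now let $q$ be centered and log-concave with scalar covariance, so that $\sigma^2\le r^2/m$. By (6), the Poincaré constant of a log-concave law on $\mathbb R^m$, $m\ge2$, is at most $C\log m$ times the norm of its covariance. Hence $\Lambda_0\ge cm/(r^2\log m)$. For fixed $\mathcal M$, $k$ and amplitude $r$, the eigenvalue error is thus $O(1/m)$ and the projection error is $O(\sqrt{\log m}/m)$.

### 3.2. The Spectrum Above the Noise Threshold

In this subsection $\mathcal M$ and $p$ are smooth, and $q$ is smooth and positive on the closed unit ball bundle. Constants may depend on all three.

**Theorem 3.3** (Recovery up to $r^{-3+\delta}$). *Consider either model, and fix $\delta\in(0,1)$ and $\omega>1$. There are $C,r_0>0$ and a set $\Sigma\subset(0,r_0)$, with $|\Sigma\cap(0,h)|\le Ch^\omega$ for all $h>0$, such that the following hold for $r\in(0,r_0)\setminus\Sigma$.*

1. *Every eigenspace of $\Delta$ with eigenvalue $\lambda\le r^{-3+\delta}$ is of exactly one of two types. In a **manifold eigenspace**, all unit vectors satisfy $\|u-Pu\|\le Cr^3\lambda$. In a **noise eigenspace**, all unit vectors satisfy $\|Pu\|\le Cr^3\lambda$.*

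2. *List the manifold eigenvalues with multiplicity as $\lambda_0^\sharp\le\lambda_1^\sharp\le\cdots$. If $\lambda_k\le\frac12r^{-3+\delta}$, then $\lambda_k^\sharp$ exists and*
$$|\lambda_k^\sharp-\lambda_k|\le C(r^2\lambda_k+r^4\lambda_k^2).$$

3. *If also $\lambda_k<\lambda_{k+1}$, the projection $Q_k^\sharp$ onto the first $k+1$ manifold eigenfunctions satisfies*
$$\|Q_k^\sharp-Q_k^{\mathcal M}\|\le C\left(r^3\lambda_k+\frac{r^2\lambda_k+r^4\lambda_k^2}{\lambda_{k+1}-\lambda_k}\right).$$

Thus noise eigenfunctions begin to enter the list at $r^{-2}$, but for most $r$ they do not mix with the manifold eigenfunctions. On a closed curve with constant $p$, for example, distinct eigenvalues are spaced by about $\sqrt\lambda$. Each separate eigenspace is then recovered for $\lambda=o(r^{-8/3})$.

An exceptional set is necessary. For the unit circle in the plane and the factorized model, the lowest eigenvalue of angular frequency $n$ is continuous in $r$ and equals $n^2(1+O(r))$. It meets the rotation-invariant eigenvalue $\lambda_1^V/r^2$ at some $r\asymp1/n$. At that radius one eigenspace contains functions of both types.

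**Theorem 3.4** (Optimality on every manifold).

1. *In the factorized model, for each $k\ge1$ there is $c_k>0$ with $\lambda_k(\Delta)=\lambda_k+c_kr^2+O_k(r^3)$. For radial $q$, the ratio $c_kr^2/\sigma^2$ does not depend on $q$.*

2. *In either model there is $c>0$ with the following property. If $r\le c$ and $\ell\ge r^{-3}/c$, then an orthonormal family of eigenfunctions of $\Delta$ with eigenvalues at most $\ell$ and with $\|u-Pu\|\le c$ has at most $(1-c)N(\ell)$ members.*

By contrast, Theorem 3.3 supplies such a family with $(1-o(1))N(\ell)$ members when $1\ll\ell\le\frac12r^{-3+\delta}$.

## 4. Discussion and Related Work

Convergence of fixed Neumann eigenvalues near a hypersurface was proved by Schatzman (3), and the first eigenvalue of a tube is treated in (7). For fixed $k$, fixed dimension and smooth data, a quadratic rate is what classical expansions (8) lead one to expect. The contribution of Section 3.1 is the uniformity in $k$ and $m$, the low regularity, and the generality of the noise.

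The closest nonasymptotic result is that of Hu (4). For a convex domain in $\mathbb R^D$ within distance $r$ of a unit diameter, Hu obtains the error $16^Dr^2\lambda_k^2$. Appendix A shares with that paper the strategy of differentiating fiber averages and comparing inverse operators. Our Wasserstein estimate is a version of the easy direction of Kuwada's duality (10). For graph Laplacians under arbitrary bounded noise, (9) proves eigenvalue bounds linear in the ratio of noise to bandwidth.

The closest work to Theorem 3.3 is that of Lampart and Teufel (5), for closed fibers or Dirichlet conditions. In our scaling, they construct almost invariant subspaces at energies $O(r^{-2})$ and identify the true spectrum below the second fiber eigenvalue. Our intertwining ansatz belongs to the same tradition; see also (11), where, as we recall, the wavelength $r^{3/2}$ appears in formal asymptotics for very short waves. Quasimodes need not be close to eigenfunctions, as Arnold observed (see (12)). Controlling this by varying a parameter is an idea we take from Hassell (13) and Hillairet and Judge (14). Here the parameter is the noise amplitude.

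All our results concern population operators. We do not address how many samples would resolve the eigenspaces above the threshold. The window between $r^{-3+\delta}$ and $r^{-3}$ also remains open.

# Appendix

## A. The Low Spectrum

### A.1. Fiber Averages

Write $\mathcal E(u)=a^2+b^2$, where $a^2$ and $b^2$ are the integrals of the two terms in (2.1).

**Lemma A.1.** *For $f\in H^1(\mathcal M)$ and $u$ in the form domain,*

$$\mathcal E(f)\le(1+\varepsilon)\|\nabla f\|^2,\qquad\|\nabla Pu\|\le\sqrt{1+\varepsilon}\,a+\beta b,\qquad\|u-Pu\|\le b/\sqrt\Lambda .$$

*Here gradients of functions on $\mathcal M$ are intrinsic.*

*Proof.* For $|y|\le\frac12$ we have $(1-y)^{-2}\le1+2y+8y^2$. Together with the expansion of $(1-y)^2$, this gives $\int(I-A_v)^{\pm2}d\nu_x\preceq(1+\varepsilon)I$. The first inequality follows. The third is the fiber Poincaré inequality.

For the second, we may take $u$ smooth. Let $x_t$ be a geodesic from $x$ with unit initial velocity $\xi$, and let $\mathcal T_t$ be normal parallel transport along it. Couple $V\sim\nu_x$ with $V_t\sim(\mathcal T_t^{-1})_*\nu_{x_t}$ so that $\mathbb E|V_t-V|^2\le\beta^2t^2$. In $L^2$,

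$$(x_t+\mathcal T_tV_t)-(x+V)=t(I-A_V)\xi+(V_t-V)+o(t).$$

The first term on the right is tangent and the second is normal. It follows that $Pu$ is Lipschitz. Taylor's formula and Cauchy–Schwarz give, almost everywhere,

$$|\nabla Pu|\le\sqrt{1+\varepsilon}\,\big(P|(I-A_v)^{-1}\nabla^Hu|^2\big)^{1/2}+\beta\big(P|\nabla^Vu|^2\big)^{1/2}.$$

Take $L^2(p)$ norms. $\square$

### A.2. Proof of Theorem 3.1

**Eigenvalues.** The upper bound follows by testing on $\operatorname{span}(\phi_0,\dots,\phi_k)$. If $u\perp\phi_0,\dots,\phi_{k-1}$, Lemma A.1 gives

$$\|u\|^2\le(\sqrt{1+\varepsilon}\,a+\beta b)^2/\lambda_k+b^2/\Lambda.\tag{A.1}$$

Thus $\min(\lambda_k,\Lambda)\|u\|^2\le(1+\varepsilon)[(a+\beta b)^2+tb^2]$. The largest eigenvalue of $\left(\begin{smallmatrix}1&\beta\\ \beta&t\end{smallmatrix}\right)$ is $1+z$, where $z\ge0$ and $z(z+1-t)=\beta^2$. The bracket is therefore at most $(1+\beta_k)\mathcal E(u)$, and min–max gives the lower bound. Letting $k\to\infty$ in (A.1) shows that the spectrum below $\Lambda$ is discrete.

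**Projections.** Work on mean-zero functions, and set

$$x(g)=\|\Delta_{\mathcal M}^{-1/2}Pg\|,\qquad y(g)=\|g-Pg\|/\sqrt\Lambda.$$

Since $\langle\Delta^{-1}g,g\rangle=\sup_u\langle g,u\rangle^2/\mathcal E(u)$, Lemma A.1 yields

$$\frac{x^2}{1+\varepsilon}\le\langle\Delta^{-1}g,g\rangle\le(1+\varepsilon)x^2+(\beta x+y)^2 .$$

Hence $S=\Delta^{-1}-(1+\varepsilon)^{-1}\Delta_{\mathcal M}^{-1}P$ satisfies $0\le\langle Sg,g\rangle\le(\rho x+y)^2$. By Cauchy–Schwarz for $S$,

$$|\langle Sg,g'\rangle|\le(\rho x(g)+y(g))(\rho x(g')+y(g')).\tag{A.2}$$

Put $\alpha_1=\|(1-P)Q_k\|$ and $\alpha_2=\|(P-Q_k^{\mathcal M})Q_k\|$. Take a unit $u\in\operatorname{Ran}Q_k$ and let $g=\Delta u\in\operatorname{Ran}Q_k$. Both $\|g\|$ and $\langle\Delta^{-1}g,g\rangle$ are at most $(1+\varepsilon)\lambda_k$, so

$$\rho x(g)+y(g)\le\zeta:=(1+\varepsilon)\big(\rho\sqrt{\lambda_k}+\alpha_1\lambda_k/\sqrt\Lambda\big).$$

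Apply $1-P$ and $P-Q_k^{\mathcal M}$ to the identity $u=(1+\varepsilon)^{-1}\Delta_{\mathcal M}^{-1}Pg+Sg$. By (A.2),

$$\alpha_1\le\frac{\zeta}{\sqrt\Lambda},\qquad\alpha_2\le\frac{\lambda_k}{\lambda_{k+1}}\alpha_2+\frac{\rho\zeta}{\sqrt{\lambda_{k+1}}}.$$

The first inequality gives $\zeta\le(1+\varepsilon)\rho\sqrt{\lambda_k}/(1-s)$. Since the two projections have equal finite rank, $\|Q_k-Q_k^{\mathcal M}\|=\|(1-Q_k^{\mathcal M})Q_k\|\le\alpha_1+\alpha_2$. The stated bound follows. $\square$

### A.3. Proof of Corollary 3.2

In the factorized model, $\beta=0$, $\Lambda=\Lambda_0$ and $\varepsilon\le8d\sigma^2/\tau^2$, so Theorem 3.1 applies. In both models the projection bound is trivial unless $\sigma$ and $\sigma^2\lambda_{k+1}/(\lambda_{k+1}-\lambda_k)$ are small, which we assume when proving it.

In the uniform model $d\mu\propto J\,dx\,dv$, where $J=\det(I-A_v)\in[2^{-d},(3/2)^d]$. Over the ball, $A_v$ has mean zero and mean square $O(\sigma^2)$. Since $J=1-\operatorname{tr}A_v+O(\|A_v\|^2)$, we get $\varepsilon\le C\sigma^2$, and the marginal of $\mu$ is $\bar p=(1+O(\sigma^2))p$.

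**The threshold.** We claim $\Lambda\ge\Lambda_0/(1+C\sigma^2)$. Since $\Lambda\ge3^{-d}\Lambda_0$, we may take $\sigma$ small. Norms in this step refer to the uniform law on the ball.

This law is a projection of the uniform law on the sphere $S^{m+1}$ of radius $r$, whose first two positive eigenvalues are $(m+1)/r^2$ and $2(m+2)/r^2$. Together with linear test functions, this shows that $\frac23\sigma^{-2}\le\Lambda_0\le\sigma^{-2}$. It also shows that even mean-zero functions have Rayleigh quotient at least $2\Lambda_0$.

For a coordinate function $v_1$, integration by parts on the sphere gives $\frac{m+1}{r^2}\|v_1w\|^2\le\|w\|^2+2\|v_1w\|\|\nabla w\|$. Hence, for mean-zero $w$,

$$\|v_1w\|\le C\sigma^2\|\nabla w\|.\tag{A.3}$$

The substitution $u=J^{-1/2}w$ turns the fiber Rayleigh quotient into $\|\nabla w+w\mathbf b\|^2/\|w\|^2$, with $\mathbf b=-\frac12\nabla_v\log J$. Here $|\mathbf b(0)|\le C$ and $|\mathbf b(v)-\mathbf b(0)|\le C\sum_{i,j}|\langle \mathrm{II}(e_i,e_j),v\rangle|$.

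Split a mean-zero $w$ into odd and even parts. Parity handles $\mathbf b(0)$ and (A.3) handles the remainder, giving

$$\begin{aligned}\|\nabla w+w\mathbf b\|^2&\ge(1-C\sigma^2)\|\nabla w\|^2-C\sigma\|\nabla w_o\|\|\nabla w_e\|\\&\ge(1-C'\sigma^2)\|\nabla w_o\|^2+\tfrac12\|\nabla w_e\|^2\ \ge\ (1-C'\sigma^2)\Lambda_0\|w\|^2 .\end{aligned}$$

The claim follows by min–max.

**The drift.** Along a unit-speed geodesic, the transported fiber densities satisfy $\partial_t\varrho=g\varrho$. Here $g$ is the centered version of $-\operatorname{tr}((I-A_v)^{-1}(\nabla_{\dot x}A)_v)$, so $\|g\|_{L^2(\varrho)}\le C\sigma$. The Neumann solution of $-\operatorname{div}(\varrho\nabla\psi)=g\varrho$ has $\|\nabla\psi\|_{L^2(\varrho)}\le C\sigma/\sqrt\Lambda$. Wasserstein speed is bounded by the $L^2$ norm of any velocity field solving the continuity equation (15). Thus $\beta\le C\sigma^2$.

**The marginal.** Theorem 3.1 now gives both assertions for the weight $\bar p$. By min–max, its eigenvalues are $\bar\lambda_k=(1+O(\sigma^2))\lambda_k$.

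It remains to compare eigenspaces for the two weights. Let $\alpha$ be the supremum of $\langle\phi,g\rangle_p$ over $\bar p$-unit $\phi$ in the span of the first $k+1$ eigenfunctions for $\bar p$, and $p$-unit $g\perp\phi_0,\dots,\phi_k$. Test $\Delta_{\bar p}\phi$ against $\Delta_{\mathcal M}^{-1}g$ and replace $\bar p$ by $p$ on both sides of the weak identity. This gives $\alpha\le(\bar\lambda_k/\lambda_{k+1})\alpha+C\sigma^2$. Hence $\alpha\le C\sigma^2\lambda_{k+1}/(\lambda_{k+1}-\lambda_k)$. $\square$

## B. Above the Threshold. Proof of Theorem 3.3

We construct accurate quasimodes, show that the rest of the spectrum moves past them quickly as $r$ varies, and discard the radii where the two nearly meet.

Set $v=rz$, with $z$ in the closed unit ball bundle $\mathcal B$. Up to a constant factor, $d\mu=j_r\,pq\,dx\,dz$, where $j_r=1$ or $j_r=\det(I-rA_z)$. The form is

$$\mathcal E_r(u)=\int\big(|(I-rA_z)^{-1}\nabla^Hu|^2+r^{-2}|\nabla_zu|^2\big)d\mu,\qquad u\in H^1(\mathcal B).\tag{B.1}$$

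Let $P_0$ be the fiber average against $q$. Then $\nabla P_0u=P_0\nabla^Hu$ and $P-P_0=O(r)$.

Horizontal vector fields are tangent to $\partial\mathcal B$. Hence smooth functions satisfying the fiberwise Neumann condition lie in the domain of $\Delta$. On them, Taylor expansion gives

$$\Delta\sim r^{-2}\Delta_V+\sum_{a\ge1}r^{a-2}Y_a+\sum_{a\ge0}r^aL_a .$$

Here $\Delta_V=-q^{-1}\operatorname{div}_z(q\nabla_z)$, the $Y_a$ are vertical vector fields, the $L_a$ have order at most two, and $L_0=(\nabla^H)^*\nabla^H$ for the weight $pq$.

### B.1. An Intertwining Operator

Let $\mathcal D^s$ consist of the operators $C^\infty(\mathcal M)\to C^\infty(\mathcal B)$ of local form $\sum_{|\alpha|\le s}c_\alpha(x,z)\partial_x^\alpha$, with smooth coefficients. The number $s$ need not be an integer.

**Lemma B.1.** *For each $n\ge4$ there are operators*

$$U=1+\sum_{j=3}^{n+2}r^jU_j,\qquad B=\Delta_{\mathcal M}+\sum_{j=2}^nr^jB_j$$

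*with the following properties. Each $U_j\in\mathcal D^{2j/3}$ takes values satisfying the Neumann condition. Each $B_j$ is a differential operator on $\mathcal M$ of order at most $2(j+2)/3$. The remainder $R=\Delta U-UB$ is a finite sum of terms $r^jR_j(r)$, with $j>n$ and $R_j(r)\in\mathcal D^{2j/3+2}$ smooth up to $r=0$.*

*Proof.* The operators $Y_a$, $P_0$ and the Neumann inverse $\Delta_V^{-1}(1-P_0)$ preserve $\mathcal D^s$, while $L_a$ raises $s$ by two. The terms of $L_0$ with two $x$-derivatives are those of $\Delta_{\mathcal M}$. Therefore $L_0X-X\Delta_{\mathcal M}\in\mathcal D^{s+1}$ for $X\in\mathcal D^s$.

Take $U_0=1$, $U_1=U_2=0$ and $B_0=\Delta_{\mathcal M}$. This cancels the powers $r^{-2},r^{-1},r^0$. For $j\ge1$, the coefficient of $r^j$ in $\Delta U-UB$ is $\Delta_VU_{j+2}+\Phi_j-B_j$, where

$$\Phi_j=\sum_{a=1}^{j+2}Y_aU_{j+2-a}+(L_0U_j-U_j\Delta_{\mathcal M})+\sum_{a=1}^jL_aU_{j-a}-\sum_{a=1}^{j-1}U_{j-a}B_a .$$

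By induction, each of the four terms lies in $\mathcal D^{2(j+2)/3}$. Set $B_j=P_0\Phi_j$ and $U_{j+2}=-\Delta_V^{-1}(1-P_0)\Phi_j$.

The coefficients of $\Phi_1=L_1U_0$ are linear in $z$, so centering gives $B_1=0$. The same count of orders applies to the uncancelled terms and to the Taylor remainders. $\square$

### B.2. Quasimodes

We use the following form of the Davis–Kahan argument (16).

**Lemma B.2.** *Let $H\ge0$ be self-adjoint with discrete spectrum. Let $\Theta$ act on a finite-dimensional normed space $S$, with $\|\Theta\|\le\ell$. If $X:S\to\operatorname{dom}H$ satisfies $\|HX-X\Theta\|\le e$, then*

$$\|1_{[\ell+\gamma,\infty)}(H)X\|\le e/\gamma\qquad(\gamma>0).$$

*If also $\|Xf\|\ge\frac12\|f\|$ on $S$, then $H$ has at least $\dim S$ eigenvalues in $[0,\ell+3e]$.*

*Proof.* The operator $X'=1_{[\ell+\gamma,\infty)}(H)X$ satisfies $(\ell+\gamma)\|X'\|\le\|HX'\|\le e+\ell\|X'\|$. For $\gamma>2e$, the map $X-X'$ is injective under the second hypothesis. $\square$

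Fix a small $h$, let $r\in[h,2h]$, and put

$$K=h^{-3+\delta},\qquad K_*=h^{-3+\delta/2},\qquad\kappa=h^{\delta/6},\qquad e(\ell)=r^2\ell+r^4\ell^2 .$$

Let $F_\ell=\operatorname{span}\{\phi_k:\lambda_k\le\ell\}$ and $F=F_{K_*}$, with orthogonal projection $\Pi_F$. Write $\|f\|_s=\|(1+\Delta_{\mathcal M})^{s/2}f\|$.

Call a quantity *negligible* if it is $O(h^{L(n)})$, where $L(n)\to\infty$ as $n\to\infty$. Constants, and the required smallness of $h$, may depend on $n$. Negligibility survives multiplication by a power of $1/h$ independent of $n$, and in particular by $\dim F$. We fix $n$ at the end, large in terms of $D$, $\delta$ and $\omega$.

On $F$ we have $r^j\|f\|_{s+2j/3}\le C\kappa^j\|f\|_s$. Thus $R|_F$ is negligible. Using formal adjoints, define the differential operators $G=U^*U$ and $T=U^*\Delta U=GB+U^*R$ on $\mathcal M$. Lemma B.1 gives

$$\|(G-1)f\|_s\le C_s\kappa\|f\|_s,\qquad\|(T-\Delta_{\mathcal M})f\|_s\le C_s\kappa\|f\|_{s+2}\qquad(f\in F).\tag{B.2}$$

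Let $\theta_0\le\theta_1\le\cdots$ be the eigenvalues of the compression of $\Delta$ to $UF$, with orthonormal eigenvectors $\psi_k=Uf_k$. Put $S_\ell=\operatorname{span}\{f_k:\theta_k\le\ell\}$. Let $\Pi$ be the orthogonal projection onto $US_{4K}$.

**Lemma B.3.**

1. *For $1\le\ell\le4K$ and $f\in F_\ell$ or $f\in S_\ell$, we have $\|Uf-f\|+\|\nabla_zUf\|\le Cr^3\ell\|f\|$.*
2. *If $\theta_k\le4K$, then $(\Delta-\theta_k)\psi_k$ is negligible. Hence so is $[\Delta,\Pi]$.*
3. *If $\min(\theta_k,\lambda_k)\le2K$, then $|\theta_k-\lambda_k|\le Ce(1+\lambda_k)$.*
4. *For $1\le\ell\le3K$ and $f\in F_\ell$,*
$$\|(\Delta U-U\Delta_{\mathcal M})f\|\le Ce(\ell)\|f\|,\qquad\|(1-\Pi)Uf\|\le Ce(\ell)K^{-1}\|f\|\le Cr\|f\|.$$

*Proof.* Define $\Theta f_k=\theta_kf_k$. This operator is self-adjoint for the norm $\|Uf\|$, which equals $(1+o(1))\|f\|$ on $F$. We have $\Pi_FTf=\Pi_FG\Theta f$, so (B.2) gives $\|f\|_{s+2}\le C(\|f\|_s+\|\Theta f\|_s)$. By iteration and interpolation,

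$$\|f\|_s\le C_s\ell^{s/2}\|f\|\qquad(f\in S_\ell).\tag{B.3}$$

The same bound is immediate on $F_\ell$. Part 1 follows from the orders of the $U_j$.

For part 2, write

$$(\Delta-\theta_k)\psi_k=U\Pi_F(B-\theta_k)f_k+\big[U(1-\Pi_F)Bf_k+Rf_k\big].$$

By (B.3), any fixed Sobolev norm of $(1-\Pi_F)Bf_k$ is at most $C_sK^{C}(K/K_*)^{s/2}$, with $s$ arbitrary and $C$ independent of $s$. So the bracket is negligible. The left side is orthogonal to $UF$, and the first term on the right lies in $UF$. Both are therefore negligible. This proves part 2, and shows that $(B-\theta_k)f_k$ is negligible.

Orders are integers, so $B_2$ and $B_3$ have orders at most 2 and 3. For unit $f$ in $F_\ell$ or $S_\ell$, both $(B-\Delta_{\mathcal M})f$ and $U(B-\Delta_{\mathcal M})f$ therefore have norm at most

$$C\Big(r^2\ell+r^3\ell^{3/2}+\sum_{j=4}^nr^4\ell^2(r^3\ell)^{(j-4)/3}\Big)\le Ce(\ell).$$

This gives the first bound of part 4. The second follows from Lemma B.2 applied to the compression, with $X=U$.

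The same application on $\operatorname{span}(\phi_0,\dots,\phi_k)$ gives $\theta_k\le\lambda_k+Ce(1+\lambda_k)$. Applying Lemma B.2 to $H=\Delta_{\mathcal M}$ and the inclusion of $\operatorname{span}(f_0,\dots,f_k)$ gives $\lambda_k\le\theta_k+Ce(1+\theta_k)$. Since $e(\ell)=o(\ell)$ in this range, part 3 follows. $\square$

**Lemma B.4.** *If $\|u\|=1$, $\mathcal E_r(u)\le2K$ and $\Pi u$ is negligible, then $\|\nabla_zu\|\ge c>0$.*

*Proof.* Split $P_0u=f^-+f^+$ at the eigenvalue $3K$ of $\Delta_{\mathcal M}$. Since $\|\nabla P_0u\|^2\le(2+o(1))K$, we have $\|f^+\|^2\le\frac23+o(1)$. Parts 1 and 4 of Lemma B.3 give $\|f^-\|^2=\langle u,f^-\rangle+O(r)=o(1)$. Hence $\|u-P_0u\|^2\ge\frac14$, and the fiber Poincaré inequality applies. $\square$

### B.3. Excluding Resonances

Choose a smooth function $\chi$ equal to 1 on $[0,3]$ and to 0 on $[4,\infty)$. Define

$$\widehat\Delta=\Delta+3K\sum_k\chi(\theta_k/K)^2\langle\,\cdot\,,\psi_k\rangle\psi_k ,$$

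and call its ordered eigenvalues $\zeta_i(r)$. The added term moves the quasimodes out of $[0,2K]$. It equals $3KZ_r^*Z_r$, where

$$Z_r=\chi\big(G_F^{-1/2}T_FG_F^{-1/2}/K\big)\,G_F^{-1/2}\,\Pi_FU^*$$

and $G_F,T_F$ are the compressions to $F$. The space $F$ is fixed on $[h,2h]$, so $Z_r$ is smooth in $r$. By Lemma B.1, the $r$-derivatives of $U|_F$ and $G_F$ are $O(1/h)$, and that of $T_F$ is $O(K_*/h)$. Smooth cutoffs are operator Lipschitz, so $\|\partial_rZ_r\|\le Ch^{-4}$.

We use the standard first variation formula (17). For a smooth family of forms $\mathfrak a_r$ and norms $\|\cdot\|_r$, with fixed domain and compact resolvent, the ordered eigenvalues $\zeta$ are locally Lipschitz. Almost everywhere, $\zeta'=(\partial_r\mathfrak a_r)(u)-\zeta\,\partial_r\|u\|_r^2$ for some unit eigenvector $u$. For unit $u$ with $\mathcal E_r(u),\zeta\le2K$, differentiating (B.1) gives

$$(\partial_r\mathcal E_r)(u)-\zeta\,\partial_r\|u\|_r^2=-2r^{-3}\|\nabla_zu\|^2+O(K).\tag{B.4}$$

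**The quasimodes move slowly.** Let $\lambda_k\le\frac32K$, so that $\theta_k\le\frac74K$ throughout $[h,2h]$. Apply the formula to $\mathcal E_r(Uf)$ and $\|Uf\|$ on $F$. Besides (B.4), we get the negligible term $2\langle(\Delta-\theta_k)Uf,(\partial_rU)f\rangle$. Part 1 of Lemma B.3 then gives $\theta_k'=o(h^{-3})$.

**The remaining eigenvalues move quickly.** Let $u$ be a unit eigenvector of $\widehat\Delta$ with $\zeta_i\le2K$. Each $\psi_k$ with $\theta_k\le4K$ solves an eigenvalue equation for $\widehat\Delta$ at a value at least $3K$, up to negligible error. Hence $\Pi u$ and $Z_ru$ are negligible. So is the contribution $6K\langle(\partial_rZ_r)u,Z_ru\rangle$ to the derivative. By Lemma B.4 and (B.4), $\zeta_i'\le-ch^{-3}$ almost everywhere on $\{\zeta_i\le2K\}$. In particular this set is an interval.

On that interval, $\zeta_i-\theta_k$ decreases at rate at least 1. For $\eta\le1$, the set $\{r:|\zeta_i-\theta_k|\le\eta\}$ therefore has measure at most $2\eta$.

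The form of $\widehat\Delta$ dominates a fixed Dirichlet form on $\mathcal B$. By Weyl's law, at most $CK^{D}$ pairs $(i,k)$ are involved. Take $\eta=h^{\omega+3D}$. Outside a subset of $[h,2h]$ of measure $O(h^\omega)$,

$$\operatorname{dist}(\theta_k,\operatorname{spec}\widehat\Delta)>\eta\qquad\text{whenever }\lambda_k\le\tfrac32K.\tag{B.5}$$

Let $\Sigma$ be the union of these subsets over small dyadic $h$. It has the required measure.

### B.4. Conclusion

Assume (B.5), and note that $r^{-3+\delta}\le K$. Let $u$ be a unit eigenfunction of $\Delta$ with eigenvalue $\lambda\le K$.

If $\lambda$ is at distance at least $\eta/2$ from every $\theta_k$, then $\Pi u$ is negligible by part 2 of Lemma B.3.

Otherwise, (B.5) gives $\operatorname{dist}(\lambda,\operatorname{spec}\widehat\Delta)\ge\eta/2$. Since $(\widehat\Delta-\lambda)(1-\Pi)u=-[\Delta,\Pi]u$, it follows that $(1-\Pi)u$ is negligible.

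Which case occurs depends only on $\lambda$.

**Part 1.** In the second case, the components of $\Pi u$ with $\theta_k>\lambda+1$ are also negligible. Part 1 of Lemma B.3 gives $\|u-Pu\|\le Cr^3(1+\lambda)$. Nonzero eigenvalues are bounded below by Corollary 3.2, and $\lambda=0$ is trivial. So this is a manifold eigenspace.

For the first case, we use an estimate valid for any unit eigenfunction with eigenvalue at most $\ell$, with no upper restriction on $\ell$. Let $f^+$ be the part of $P_0u$ above $(1+\alpha)\ell$, where $0<\alpha\le1$. Testing the eigenvalue equation against $f^+$ gives $\|\nabla f^+\|^2\le\ell\|f^+\|^2+Cr\sqrt\ell\,\|\nabla f^+\|$. Thus

$$\|\nabla f^+\|\le Cr\sqrt\ell/\alpha.\tag{B.6}$$

With $\ell=\lambda$ and $\alpha=1$, we get $\|f^+\|\le Cr$. For $f^-=P_0u-f^+$, we have $\|f^-\|^2=\langle u,f^-\rangle+O(r)\|f^-\|$. Parts 1 and 4 of Lemma B.3 then give $\|f^-\|\le C(r+r^3\lambda)$.

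Lemma B.4 shows $\lambda\ge cr^{-2}$, so $\|Pu\|\le Cr^3\lambda$. This is a noise eigenspace. The two types exclude each other because $r^3\lambda=o(1)$.

**Part 2.** Let $\Pi^\sharp$ project onto the manifold eigenspaces with eigenvalue at most $K$. Suppose $\lambda_k\le\frac23K$. The vectors $\psi_0,\dots,\psi_k$ have negligible components in the spectrum above $K$ and in the polynomially many noise eigenspaces below it.

Apply Lemma B.2 with $X=\Pi^\sharp$ on their span and $H=\Delta|_{\operatorname{Ran}\Pi^\sharp}$. It shows that $\lambda_k^\sharp$ exists and exceeds $\theta_k$ by at most a negligible amount. Taking $X=\Pi$ on the first $k+1$ manifold eigenfunctions gives the reverse inequality. Part 3 of Lemma B.3 finishes the proof for $k\ge1$, and $\lambda_0^\sharp=0$.

**Part 3.** Let $k\ge1$ and $\gamma=\lambda_{k+1}-\lambda_k$. By Weyl's law, $\lambda_{k+1}\le\min(C\lambda_k,\frac23K)$. We may assume $\gamma$ exceeds a large multiple of $e(\lambda_k)$, since the claim is otherwise trivial. Then $\lambda_{k+1}^\sharp\ge\lambda_k+\gamma/2$.

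Take a unit $f\in F_{\lambda_k}$. By Lemma B.2 and part 4 of Lemma B.3, the component of $Uf$ in the spectrum at or above $\lambda_k+\gamma/2$ is $O(e(\lambda_k)/\gamma)$. Its component in the noise eigenspaces is $O(e(\lambda_k)/K)$ plus a negligible term, and $K\ge\gamma$. These two spaces together contain $\ker Q_k^\sharp$. Finally, $\|Uf-f\|\le Cr^3\lambda_k$, and the two projections have equal rank. $\square$

## C. Optimality. Proof of Theorem 3.4

### C.1. The Quadratic Term

In the factorized model $Y_a=0$, so $B_2=P_0L_2U_0$. Its quadratic form is

$$\mathfrak b(f)=3\int P_0|A_z\nabla f|^2\,p\,dx.$$

Consider the eigenvalues of $\Delta_{\mathcal M}+r^2B_2$ that tend to $\lambda_k$. The operator $U$ maps their orthonormal eigenfunctions to functions that are orthonormal, and solve the corresponding equations for $\Delta$, up to $O(r^3)$. By Theorem 3.1, $\Delta$ has an isolated cluster of the same size there. The two clusters thus agree up to $O(r^3)$.

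By first-order perturbation theory, $c_k$ is the appropriate eigenvalue of $\mathfrak b$ on the eigenspace of $\lambda_k$. For radial $q$, we have $r^2\mathfrak b(f)=3\sigma^2\int|\mathrm{II}(\nabla f,\cdot)|^2p\,dx$.

Near a point of $\mathcal M$ farthest from the origin, some shape operator is definite. If $\mathfrak b(\phi)=0$ for such an eigenfunction $\phi$, then $\nabla\phi=0$ on an open set. Hence $\lambda_k\phi=0$ there, and $\phi=0$ by unique continuation. Therefore $c_k>0$. $\square$

### C.2. Failure Beyond $r^{-3}$

Suppose part 2 fails. Then there is a sequence with $r\to0$ and $r^3\ell\to\infty$, together with orthonormal families of $(1-o(1))N(\ell)$ eigenfunctions, all with eigenvalue at most $\ell$ and $\|u-Pu\|=o(1)$. The estimates below are uniform over these families. Note that $r^{-2}$, $\sqrt\ell$ and $r^2\ell$ are all $o(r\ell)$.

Let $\mathbf H=\operatorname{tr}\mathrm{II}$, and define $\mathfrak h(f)=\int\langle A_{\mathbf H}\nabla f,\nabla f\rangle\,p\,dx$.

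**Step 1: each member satisfies $\mathfrak h(P_0u)=o(\ell)$.** Put $\xi=\nabla^Hu$ and $\bar\xi=P\xi$. Then $\|\xi\|^2\le C\ell$, and $\nabla Pu=\bar\xi+O(1)$ in $L^2$. Testing the eigenvalue equation against $u-Pu$ gives

$$\|\xi-\bar\xi\|^2\le\ell\|u-Pu\|^2+O(r\ell)=o(\ell).$$

Choose a smooth radial $\chi_0$, compactly supported in the open unit ball, with $\int z_iz_j\chi_0\,dz=\delta_{ij}$. Set $g=\langle\mathbf H,z\rangle\chi_0/q$. Then $P_0g=0$ and $P_0(gA_z)=A_{\mathbf H}$.

The function $\varphi=gPu-P(gu)$ is orthogonal to $u$, so $\mathcal E_r(u,\varphi)=0$. The vertical part of this expression is $O(r^{-2})$, by integration by parts in $z$.

For the horizontal part, we have $\nabla^H\varphi=g\bar\xi-P(g\xi)+O(1)$, and $g\bar\xi-P(g\xi)$ is orthogonal to $\xi$. Expanding $(I-rA_z)^{-2}=I+2rA_z+O(r^2)$ therefore gives

$$2r\int\langle A_z\xi,\;g\bar\xi-P(g\xi)\rangle\,d\mu=O(r^{-2}+\sqrt\ell+r^2\ell)=o(r\ell).$$

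Replace $\xi$ and $\bar\xi$ by $\nabla P_0u$, $P$ by $P_0$, and $j_r$ by 1. This changes the integral by $o(\ell)$ and turns it into $\mathfrak h(P_0u)$.

**Step 2: this contradicts the local Weyl law.** Let $\ell'=(1+\sqrt r)\ell$, so that $N(\ell')\sim N(\ell)$. For each member $u_i$, let $f_i$ be the projection of $P_0u_i$ onto $F_{\ell'}$. By (B.6) with $\alpha=\sqrt r$, we have $\|f_i\|=1+o(1)$ and $\mathfrak h(f_i)=o(\ell)$.

By Bessel's inequality, the operator $\Gamma=\sum_i\langle\,\cdot\,,f_i\rangle f_i$ on $F_{\ell'}$ satisfies $0\le\Gamma\le1+O(r)$. Its trace is $(1-o(1))N(\ell')$. Hence $1-\Gamma$ has trace norm $o(N(\ell))$. Since $\mathfrak h$ has norm $O(\ell)$ on $F_{\ell'}$,

$$\sum_{\lambda_j\le\ell'}\mathfrak h(\phi_j)=o(\ell N(\ell))=o(\ell^{1+d/2}).$$

On the other hand, the local Weyl law (18, Chapter 15) evaluates this sum through the principal symbol. Up to $o(\ell^{1+d/2})$, it equals

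$$(2\pi)^{-d}\int_{|\xi|^2\le\ell'}\langle A_{\mathbf H}\xi,\xi\rangle\,dx\,d\xi=c_d\,(\ell')^{1+d/2}\int_{\mathcal M}|\mathbf H|^2dx,\qquad c_d>0.$$

The last integral is positive, because a closed submanifold of $\mathbb R^D$ is never minimal. This is a contradiction. $\square$
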